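# Switching within a continuum of primal-dual algorithms for structured sparsity, with sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko, Yu, and Won placed the algorithms of Loris–Verhoeven (LV) and Condat–Vũ (CV) in a continuum indexed by $\kappa\in[-1,1]$, with CV at $-1$, LV at $0$, and the dual form of CV at $1$. All members have the same fixed points, so one may ask whether $\kappa$ can be changed at will during a run. We show that two constants govern the answer. If $\kappa$ stays in an interval shorter than $\pi/2$ and moves by at most $1$ per iteration, the iterates converge on every convex problem with a saddle point, and the $O(1/N)$ ergodic rate is retained. This requires the normalized product of the step sizes to lie below a constant independent of the problem. Neither $\pi/2$ nor $1$ can be increased, however small the steps are: longer intervals allow exponential divergence, and larger jumps destroy every dimension-free bound on the iterates. In particular, LV and CV can be interleaved arbitrarily, but the two forms of CV cannot. The proof rests on an equipartition inequality for nonlinear primal-dual dynamics.

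*Keywords:* non-smooth optimization; operator splitting; variable metric; switched systems; bilinear Fourier multipliers

## 1 Introduction

Regression with a generalized lasso or overlapping group lasso penalty leads to the problem
$$\min_{x\in\mathbb R^p}\ \mathcal F(x):=f(x)+h(Kx),\tag{1}$$
where $K\in\mathbb R^{l\times p}$, $f$ is convex with an $L_f$-Lipschitz gradient, and $h$ is closed, proper, and convex. We assume that there is a saddle point $z^\star=(x^\star,y^\star)$, that is, $\nabla f(x^\star)+K^Ty^\star=0$ and $Kx^\star\in\partial h^*(y^\star)$.

Ko, Yu, and Won (2019) solve (1) by a continuum of algorithms, which can be written as
$$\begin{aligned}
\tilde x^k&=x^{k-1}-\tau(1-\kappa_k)\big(\nabla f(x^{k-1})+K^Ty^{k-1}\big),\\
y^k&=\operatorname{prox}_{\sigma h^*}(y^{k-1}+\sigma K\tilde x^k),\\
\tilde y^k&=y^k+\kappa_k(y^k-y^{k-1}),\\
x^k&=x^{k-1}-\tau\big(\nabla f(x^{k-1})+K^T\tilde y^k\big),
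\end{aligned}\tag{2}$$
with a constant $\kappa_k\equiv\kappa\in[-1,1]$. The value $0$ gives Algorithm LV (Loris and Verhoeven, 2011). The values $-1$ and $1$ give Algorithm CV (Condat, 2013; Vũ, 2013) and its dual form. For $f=0$, these two are the primal-first and dual-first versions of the method of Chambolle and Pock (2011). Each member is a forward-backward iteration in its own metric
$$M_\kappa=\begin{bmatrix}\tau^{-1}I&\kappa K^T\\ \kappa K&\sigma^{-1}I-\tau(1-\kappa^2)KK^T\end{bmatrix},$$
and converges when $M_\kappa\succ\operatorname{diag}(\frac{L_f}2I,0)$.

The members share their variables, oracles, and fixed points. *Does one have to commit to a single member?* One might tune $\kappa$ from observed progress. In a distributed implementation, one might use the gradient in the dual step when it has arrived ($\kappa_k=0$) and take that step without it otherwise ($\kappa_k=1$). The sequence $\{\kappa_k\}$ then never settles.

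To our knowledge, existing theory does not cover this situation. Variable metric forward-backward splitting (Combettes and Vũ, 2014) requires $M_{\kappa_{k+1}}\preceq(1+\eta_k)M_{\kappa_k}$ with $\sum\eta_k<\infty$. For $K\neq0$, this forces $\sum|\kappa_{k+1}-\kappa_k|<\infty$. Adaptive primal-dual methods either impose a similar summability condition (Goldstein, Li, and Yuan, 2015) or tie the extrapolation to the ratio of successive step sizes (Malitsky and Pock, 2018). Recent improvements of step size regions and rates concern fixed parameters (Li and Yan, 2021; Banert, Upadhyaya, and Giselsson, 2023; Dai and Yan, 2026).

This paper makes three contributions. First, we prove convergence and an ergodic rate when $\kappa_k$ moves arbitrarily in an interval shorter than $\pi/2$, with jumps of at most $1$. Second, we show that every interval longer than $\pi/2$ admits divergence, even with arbitrarily small jumps and step sizes. Third, we show that jumps larger than $1$ rule out every dimension-free bound on the iterates. Thus *the segment from CV to LV is a maximal part of the continuum within which one can switch freely.*

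Several ingredients have antecedents. Using convexity between distant iterates is the idea behind the multipliers of Zames and Falb (1968), brought to optimization by Lessard, Recht, and Packard (2016). Equipartition of energy is classical for linear waves (Goldstein, 1969). Our first counterexample is a parametric resonance of the type studied by Meissner (1918). The second uses convex interpolation (Taylor, Hendrickx, and Glineur, 2017) and direct sums of slow rotations, as in Davis and Yin (2016).

***Organization.*** Section 2 gives the convergence results, and Section 3 shows that their thresholds are sharp. Section 4 concludes. The proofs are in Appendix A.

***Notation.*** We write $|\cdot|$ for the Euclidean norm and $\|K\|$ for the operator norm. For $z=(x,y)$, let $|z|_*^2=|x|^2/\tau+|y|^2/\sigma$. For a sequence $u$, let $\Delta u_k=u_k-u_{k-1}$, $\|u\|_1=\sum_k|u_k|$, and $\|u\|_2^2=\sum_k|u_k|^2$. Inner products of sequences are summed over $k$.

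## 2 Switching

### 2.1 Algorithm class

A *schedule* is a sequence $\{\kappa_k\}$ in $[-1,1]$. Its *width* is $\sup_{j,k}|\kappa_j-\kappa_k|$, and its *jumps* are the numbers $|\kappa_{k+1}-\kappa_k|$. Our guarantees hold for all schedules in a class, so they also cover choices of $\kappa_k$ that depend on the iterates.

A class of schedules is *safe* if there are $a,s_0,C>0$ such that the conditions
$$\tau L_f\le a,\qquad \sigma\tau\|K\|^2\le s_0\tag{3}$$
imply $\sup_k|z^k-z^\star|_*\le C|z^0-z^\star|_*$. The constants must serve for every schedule in the class, every problem (1) of any dimension, every saddle point, and every starting point.

**Remark 1.** A constant schedule is safe because $\|z^k-z^\star\|_{M_\kappa}$ is nonincreasing. This argument does not extend to two distinct members. For $p=l=1$, $K\ne0$, and $f=h=0$, one step is the projection $(x,y)\mapsto(x+\tau\kappa Ky,0)$. A projection that is nonexpansive for an inner product is orthogonal, so no inner product serves two values of $\kappa$.

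### 2.2 Convergence analysis

#### Region of convergence

**Theorem 1.** *Let $0<a<2$ and $0\le\ell<\pi/2$. There are $s_0,C>0$, depending only on $a$ and $\ell$, with the following property. Suppose (3) holds, and the schedule has width at most $\ell$ and jumps at most $1$. Then for every saddle point $z^\star$,*
$$\sup_k|z^k-z^\star|_*^2+\sum_{k\ge1}|z^k-z^{k-1}|_*^2\le C|z^0-z^\star|_*^2,\tag{4}$$
*and $z^k$ converges to a saddle point.*

Every primal step size $\tau<2/L_f$ therefore remains available, and only $\sigma$ has to be reduced.

The origin of $\pi/2$ can be described informally. With $\sigma=\tau=1$, the main part of the energy dissipated in step $k$ is
$$\tfrac12|\Delta z^k|^2+\kappa_k\big(|\Delta y^k|^2-|\Delta x^k|^2\big).$$
A schedule can exploit any imbalance between primal and dual motion. Along a rotation, the imbalance is proportional to $\cos2t$, which has mean $0$ and mean absolute value $2/\pi$. The first term then dominates if $\frac\ell2\cdot\frac2\pi<\frac12$. The following lemma shows that no convex problem sustains a larger imbalance than a rotation does.

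**Lemma 1 (equipartition).** *For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $\phi,\psi$ be proper convex functions and let $K$ be any matrix. Let $x,y,g,v$ be absolutely summable sequences indexed by $\mathbb Z$, with $g_k\in\partial\phi(x_k)$ and $v_k\in\partial\psi(y_k)$. Put $z=(x,y)$ and*
$$\zeta=(\Delta x+g+K^Ty,\ \Delta y+v-Kx),\qquad E=\|\Delta z\|_2^2,\qquad q_k=|\Delta y_k|^2-|\Delta x_k|^2.$$
*Then $q=q'+q''$ for real sequences satisfying*
$$\sum_kq'_k=0,\qquad \|q'\|_1\le\Big(\frac2\pi+\eta\Big)E,\qquad \|q''\|_1\le\eta E+C_\eta\|\zeta\|_2^2.$$

#### Rates of convergence

By (4), the smallest of the first $N$ fixed-point residuals is $o(1/\sqrt N)$. For the objective value, we average the points $\tilde x^k$ that enter the dual step.

**Theorem 2.** *Under the conditions of Theorem 1, suppose $h$ is $L_h$-Lipschitz. Let $\bar x^N=\frac1N\sum_{k=1}^N\tilde x^k$ and $R=|z^0-z^\star|_*$. Then, with $C$ depending only on $a$ and $\ell$,*
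$$0\le\mathcal F(\bar x^N)-\mathcal F(x^\star)\le\frac CN\Big(R^2+\frac{L_hR}{\sqrt\sigma}\Big).$$

This covers the generalized and group lasso, and has the same order as the ergodic rate of Ko, Yu, and Won for a fixed member.

## 3 Sharpness

### 3.1 Long intervals

**Theorem 3.** *Let $\mathcal I\subset[-1,1]$ be a closed interval of length $\ell>\pi/2$, and let $\delta,\sigma,\tau,s_0>0$. Take $p=l=1$ and $f=0$. There is $K\neq0$ with $\sigma\tau K^2\le s_0$ for which each of the following occurs, for some starting point and some schedule in $\mathcal I$ with jumps at most $\delta$.*

1. *If $h$ is the indicator function of $\{0\}$, the iterates grow exponentially.*
2. *If $h=|\cdot|$, the iterates are bounded but do not converge.*

*If $\delta\ge\ell$, these schedules use only the endpoints of $\mathcal I$.*

In particular, changing the order of the two updates in the Chambolle–Pock method can cause divergence at arbitrarily small step sizes. For an example that can be checked by hand, take $f=0$, $h^*=0$, $\sigma=\tau=1$, and $K=1/\sqrt2$. Each form of CV has spectral radius $1/\sqrt2$. The four steps $\kappa=-1,-1,1,1$ give a matrix with trace $-3/2$ and determinant $1/16$, and hence with eigenvalue $-(3+2\sqrt2)/4<-1$.

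**Remark 2.** Ko, Yu, and Won also allow $\kappa K$ to be replaced by any matrix $\mathsf C$ with $\mathsf CK^T=K\mathsf C^T$. In that class, no positive bound on $\|\mathsf C_k\|/\|K\|$ ensures convergence. Take $K=\operatorname{diag}(K_1,K_2)$ and $\mathsf C_k=\operatorname{diag}(0,\kappa_kK_2)$, and apply Theorem 3 to the second coordinate with $|K_2|\ll|K_1|$.

### 3.2 Large jumps

The second obstruction uses a nonlinear proximity operator and many time scales.

**Theorem 4.** *Let the schedule alternate between two values in $[-1,1]$ that differ by more than $1$, and let $\sigma,\tau,s_0>0$. There is $c>0$ such that, for every sufficiently large even $p$, some problem with $l=p$, $f=0$, polyhedral $h$, and $\sigma\tau\|K\|^2\le s_0$ has a saddle point $z^\star$ and a starting point $z^0\ne z^\star$ for which*
$$\sup_k|z^k-z^\star|_*\ge c\,p^{1/4}\,|z^0-z^\star|_*.$$

Taking a direct sum of rescaled copies gives unbounded iterates in a Hilbert space.

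### 3.3 The two thresholds

Theorems 1, 3, and 4 together give the following.

**Corollary 1.**

1. *For $\mathcal K\subset[-1,1]$, the class of all schedules with values in $\mathcal K$ is safe if and only if $\operatorname{diam}\mathcal K\le1$.*
2. *For $0<\delta\le1$ and an interval $\mathcal I\subset[-1,1]$ of length $\ell$, the class of schedules in $\mathcal I$ with jumps at most $\delta$ is safe if $\ell<\pi/2$, and is not safe if $\ell>\pi/2$.*

## 4 Conclusion

For a sufficiently small dual step size, LV can be interleaved arbitrarily with either form of CV and with all the algorithms between them. No longer segment of the continuum is safe. Limiting the jumps raises the threshold from $1$ to $\pi/2$.

Some questions remain open. Our proof gives no practical value of $s_0$, and it gives no last-iterate rate. Part 2 of Corollary 1 leaves out the case $\ell=\pi/2$. Finally, Theorem 4 excludes dimension-free bounds, but does not decide whether jumps above $1$ can by themselves prevent convergence in a fixed finite dimension.

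## Appendix A: Proofs

### A.1 Equipartition

Write $\hat u(\alpha)=\sum_ku_ke^{-\mathrm ik\alpha}$, so that $\Delta$ has symbol $d(\alpha)=1-e^{-\mathrm i\alpha}$. A dot denotes the bilinear product, without conjugation. For a bounded function $m$ on $[-\pi,\pi]^2$, define
$$B_m(u,w)_k=\frac1{4\pi^2}\iint m(\alpha,\beta)\,\hat u(\alpha)\cdot\hat w(\beta)\,e^{\mathrm ik(\alpha+\beta)}\,d\alpha\,d\beta=\sum_{i,j}\check m(k-i,k-j)\,u_i\cdot w_j,$$
where $\check m$ denotes the inverse Fourier transform of $m$. Fix a Schwartz function $G$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. We need two standard facts.

**Fact A.** *Suppose $m$ is supported in $[-\frac12,\frac12]^2$, is smooth off the origin, and satisfies $|\partial^\nu m(\xi)|\le A_\nu|\xi|^{-|\nu|}$ for every multi-index $\nu$. Then $\|B_m(u,w)\|_1\le C_m\|u\|_2\|w\|_2$, with $C_m$ independent of the dimension of the vectors.*

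The Coifman–Meyer theorem states that, under these derivative bounds, the bilinear multiplier with symbol $m$ maps $L^2(\mathbb R)\times L^2(\mathbb R)$ boundedly into $L^1(\mathbb R)$ (Coifman and Meyer, 1978; Grafakos and Torres, 2002). For scalar sequences, apply it to the functions with Fourier transforms $\hat u1_{[-\pi,\pi]}$ and $\hat w1_{[-\pi,\pi]}$. The output $F$ satisfies $F(k)=B_m(u,w)_k$ and $F=F*G$, so $\sum_k|F(k)|\le C\|F\|_{L^1}$. For vector sequences, sum over coordinates and use the Cauchy–Schwarz inequality.

**Fact B (Bernstein's inequality).** *If $\|u\|_1<\infty$ and $\hat u$ is supported in $[-\nu,\nu]$ with $0<\nu\le1$, then $\|\Delta u\|_1\le C\nu\|u\|_1$.*

Indeed, $u=u*G_\nu$ for $G_\nu(k)=\nu G(\nu k)$, and $\|\Delta G_\nu\|_1\le\nu\|G'\|_{L^1}$.

**Proof of Lemma 1.** Assume $\eta\le1/2$. Here $C$ denotes absolute constants and $C_\eta$ denotes constants depending only on $\eta$. It suffices to prove the bound on $q'$ with $C\eta$ in place of $\eta$.

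*Step 1: dissipation.* Define the nonnegative numbers
$$D^\phi_{ij}=\phi(x_j)-\phi(x_i)-\langle g_i,x_j-x_i\rangle,$$
and likewise $D^\psi_{ij}$. The symmetric operator $(\Lambda z)_k=\sum_{j\ne k}(z_k-z_j)/(k-j)^2$ has symbol $\pi|\alpha|-\alpha^2/2$. This is comparable to $|\alpha|$ on $[-\pi,\pi]$, so $\|\Lambda z\|_2\le C\sqrt E$.

Expand $\langle\zeta,\Lambda z\rangle$. The terms containing $K$ cancel. Since $\operatorname{Re}d=|d|^2/2$ and $D^\phi_{ij}+D^\phi_{ji}=\langle g_i-g_j,x_i-x_j\rangle$, we obtain
$$\int_{-\pi}^{\pi}|\alpha|\,|\widehat{\Delta z}(\alpha)|^2d\alpha+\sum_{i\ne j}\frac{D^\phi_{ij}+D^\psi_{ij}}{(i-j)^2}\le C\|\zeta\|_2\sqrt E.\tag{5}$$

*Step 2: high frequencies.* Put $Q[m]=B_m(\Delta y,\Delta y)-B_m(\Delta x,\Delta x)$, so that $q=Q[1]$. Choose a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\eta/2,\eta/2]$ and supported in $[-\eta,\eta]$. Let $\chi_2(\alpha,\beta)=\chi(\alpha)\chi(\beta)$.

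By (5), applying the multiplier $\chi$ changes $\Delta z$ by a sequence whose squared $2$-norm is at most $C_\eta\|\zeta\|_2\sqrt E$. Hence
$$\|q-Q[\chi_2]\|_1\le C_\eta\|\zeta\|_2^{1/2}E^{3/4}.\tag{6}$$

*Step 3: unequal frequencies.* Choose a real smooth function $b$, compactly supported in $(1,1+\eta)$, with $\int b(t)^2\,dt/t=1$. Set
$$P(\alpha,\beta)=\int_{\mathbb R\setminus\{0\}}b(\alpha/\omega)\,b(\beta/\omega)\,\frac{d\omega}{|\omega|}.$$
Off the origin, $P$ is smooth, symmetric, homogeneous of degree $0$, and equal to $1$ on the diagonal. Therefore $(1-P)/(\alpha-\beta)$ is smooth off the origin and homogeneous of degree $-1$.

Consider the antisymmetric symbol
$$\vartheta(\alpha,\beta)=\frac{2\chi_2\,(1-P)\,d(\alpha)d(\beta)}{d(\beta)-d(\alpha)}.$$
It equals $\alpha\beta(1-P)/(\alpha-\beta)$ times a smooth compactly supported function. Writing $\zeta=(\zeta^x,\zeta^y)$, we have
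$$(\hat\zeta^x-\hat g)(\alpha)\cdot\hat x(\beta)+\hat y(\alpha)\cdot(\hat\zeta^y-\hat v)(\beta)=d(\alpha)\,\hat x(\alpha)\cdot\hat x(\beta)+d(\beta)\,\hat y(\alpha)\cdot\hat y(\beta),$$
because the terms containing $K$ cancel again. Multiply by $\vartheta e^{\mathrm ik(\alpha+\beta)}$, integrate, and symmetrize the right side in $(\alpha,\beta)$. This gives
$$Q[\chi_2(1-P)]=B_\vartheta(\zeta^x-g,x)-B_\vartheta(\zeta^y-v,y).\tag{7}$$

The symbol $m=\vartheta/d(\beta)$ satisfies the hypotheses of Fact A, and $B_\vartheta(\zeta^x,x)=B_m(\zeta^x,\Delta x)$. The same holds for $(\zeta^y,y)$. Thus the terms of (7) containing $\zeta$ have $1$-norm at most $C_\eta\|\zeta\|_2\sqrt E$.

For the other terms, split $\vartheta$ smoothly into pieces supported where $|(\alpha,\beta)|\asymp2^{-n}$, $n\ge0$. Four integrations by parts bound the inverse transform of the $n$th piece by $C_\eta2^{-3n}(1+2^{-n}(|i|+|j|))^{-4}$. Summing over $n$ gives
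$$|\check\vartheta(i,j)|\le C_\eta(1+|i|+|j|)^{-3}.$$
Since $\vartheta$ vanishes on both axes, every row and column of $\check\vartheta$ sums to zero. Now write
$$g_i\cdot x_j=\phi(x_j)+\big(g_i\cdot x_i-\phi(x_i)\big)-D^\phi_{ij}.$$
The first two terms are bounded, by the subgradient inequality, and each depends on only one index. They therefore contribute nothing to $B_\vartheta(g,x)$. As $D^\phi_{ii}=0$,
$$\|B_\vartheta(g,x)\|_1\le\sum_{i\ne j}D^\phi_{ij}\sum_k|\check\vartheta(k-i,k-j)|\le C_\eta\sum_{i\ne j}\frac{D^\phi_{ij}}{(i-j)^2}.$$
The same argument applies to $B_\vartheta(v,y)$. By (5) and (7),
$$\|Q[\chi_2(1-P)]\|_1\le C_\eta\|\zeta\|_2\sqrt E.\tag{8}$$
Set $q'=Q[\chi_2P]$ and $q''=q-q'$. The bound on $q''$ follows from (6), (8), and Young's inequality.

*Step 4: nearly equal frequencies.* Let $z^\omega=(x^\omega,y^\omega)$ have Fourier transform $\chi(\alpha)b(\alpha/\omega)\widehat{\Delta z}(\alpha)$, and put $q^\omega_k=y^\omega_k\cdot y^\omega_k-x^\omega_k\cdot x^\omega_k$. These sequences vanish unless $|\omega|<\eta$, and $q^{-\omega}=\overline{q^\omega}$. By the definition of $P$ and Plancherel's theorem,
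$$q'=\int\operatorname{Re}q^\omega\,\frac{d\omega}{|\omega|},\qquad \int\|q^\omega\|_1\frac{d\omega}{|\omega|}\le\int\|z^\omega\|_2^2\frac{d\omega}{|\omega|}\le E.\tag{9}$$
The Fourier transform of $q^\omega$ is supported between $2\omega$ and $2\omega(1+\eta)$. Hence $\sum_kq^\omega_k=0$, and so $\sum_kq'_k=0$.

Let $n=\lceil\pi/|\omega|\rceil$. Applying Fact B to $e^{-2\mathrm i\omega k}q^\omega_k$ gives
$$\sum_k|q^\omega_{k+j}-e^{2\mathrm i\omega j}q^\omega_k|\le C\eta\|q^\omega\|_1\qquad(0\le j<n).$$
A Riemann sum estimate gives $\frac1n\sum_{j=0}^{n-1}|\cos(t+2\omega j)|\le\frac2\pi+C|\omega|$ for every $t$. Consequently,
$$\|\operatorname{Re}q^\omega\|_1=\frac1n\sum_{j=0}^{n-1}\sum_k|\operatorname{Re}q^\omega_{k+j}|\le\Big(\frac2\pi+C\eta\Big)\|q^\omega\|_1.$$
Together with (9), this proves the bound on $q'$. ∎

### A.2 Convergence under switching

Fix a saddle point and change to the variables $x_k=(x^k-x^\star)/\sqrt\tau$ and $y_k=(y^k-y^\star)/\sqrt\sigma$. Replace $K$ by $\sqrt{\sigma\tau}K$, and replace $f$ and $h^*$ by
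$$\begin{aligned}\phi(x)&=f(x^\star+\sqrt\tau x)-f(x^\star)-\sqrt\tau\langle\nabla f(x^\star),x\rangle,\\ \psi(y)&=h^*(y^\star+\sqrt\sigma y)-h^*(y^\star)-\sqrt\sigma\langle Kx^\star,y\rangle,\end{aligned}$$
where the last line uses the original $K$. Iteration (2) keeps its form, now with $\sigma=\tau=1$. Both $\phi$ and $\psi$ are nonnegative and vanish at $0$. Moreover, $\nabla\phi$ is $a$-Lipschitz, $|z_0|=R$, and $\|K\|\le\varepsilon:=\sqrt{s_0}$.

Put $g_k=\nabla\phi(x_k)$. For $k\ge1$, there is $v_k\in\partial\psi(y_k)$ such that
$$\begin{gathered}\Delta x_k+g_{k-1}+K^T\tilde y_k=0,\qquad \Delta y_k+v_k-K\tilde x_k=0,\\ \tilde x_k=x_k-\kappa_k\Delta x_k+(1-\kappa_k^2)K^T\Delta y_k,\qquad \tilde y_k=y_k+\kappa_k\Delta y_k.\end{gathered}\tag{10}$$
We assume $4\varepsilon<2-a$ throughout, and write $\phi_k=\phi(x_k)$ and $\psi_k=\psi(y_k)$. Since $\operatorname{prox}_\psi$ is nonexpansive and fixes $0$, the vectors $\tilde x_1,z_1,g_1,v_1$ are $O(R)$. Hence $\phi_1$, $\psi_1$, and $\psi^*(v_1)$ are $O(R^2)$. Constants below may depend on $a$.

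**Proof of Theorem 1.**

*Step 1: reduction to summable sequences.* Fix $N$ and freeze the schedule at $\kappa_N$ after step $N$. For $0<\mu<1$, replace $\phi$ by $(1-\mu)\phi+\frac{\mu a}2|\cdot|^2$ and $\psi$ by $\psi+\frac\mu2|\cdot|^2$. All hypotheses are preserved, and the first $N$ steps depend continuously on $\mu$ at $0$. It therefore suffices to prove bounds independent of $N$ and $\mu$ for the modified run.

Let $M=M_{\kappa_N}$, so that $M\succeq(1-2\varepsilon)I$. For $k>N$, equation (10) and the inequality $|g_{k-1}|^2\le a\langle g_{k-1},x_{k-1}\rangle$ give
$$\begin{aligned}\|z_{k-1}\|_M^2-\|z_k\|_M^2&=\|\Delta z_k\|_M^2+2\langle g_{k-1},x_k\rangle+2\langle v_k,y_k\rangle\\&\ge\Big(2-\frac a{1-2\varepsilon}\Big)\mu a|x_{k-1}|^2+2\mu|y_k|^2.\end{aligned}$$
Adding two consecutive inequalities shows that $z_k$ decays geometrically. So do $g_k$ and $v_k$.

Now discard the starting point and set $z_k,g_k,v_k$ equal to zero for $k\le0$. Also set $\kappa_k=\kappa_1$ for $k\le0$. Lemma 1 applies to these sequences, and we use its notation $\zeta,E,q$.

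*Step 2: the size of $\zeta$.* By (10), $\zeta=(\Delta g,0)+e$, where $|e_k|\le3\varepsilon|\Delta z_k|$ for $k\ne1$ and $|e_1|\le CR$. Pairing $\Delta\zeta$ with $\Delta z$ and summing by parts gives
$$\tfrac12\|\Delta^2z\|_2^2+\langle\Delta g,\Delta x\rangle+\langle\Delta v,\Delta y\rangle\le\|\Delta g\|_2\|\Delta^2x\|_2+2\|e\|_2\sqrt E.$$
Cocoercivity gives $\|\Delta g\|_2^2\le a\langle\Delta g,\Delta x\rangle$. The first term on the right is thus at most $\frac a2\langle\Delta g,\Delta x\rangle+\frac12\|\Delta^2x\|_2^2$.

Put $\mathcal D=\langle\Delta g,\Delta x\rangle+\langle\Delta v,\Delta y\rangle$, a sum of nonnegative terms. Since $a<2$, we have $\mathcal D\le C\|e\|_2\sqrt E$. As $\|\zeta\|_2^2\le2a\mathcal D+2\|e\|_2^2$, it follows that
$$\mathcal D+\|\zeta\|_2^2\le C(\varepsilon E+R^2/\varepsilon).\tag{11}$$

*Step 3: energy balance.* For $k\ge2$, equation (10) implies
$$\langle\Delta x_k+g_{k-1},\tilde x_k\rangle+\langle\Delta y_k+v_k,\tilde y_k\rangle=0.\tag{12}$$
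We bound its terms from below. Direct expansion gives
$$\langle\Delta x_k,\tilde x_k\rangle+\langle\Delta y_k,\tilde y_k\rangle\ge\tfrac12\big(|z_k|^2-|z_{k-1}|^2\big)+\big(\tfrac12-\varepsilon\big)|\Delta z_k|^2+\kappa_kq_k.\tag{13}$$
Smoothness and convexity give
$$\langle g_{k-1},x_{k-1}\rangle\ge\phi_{k-1}+\tfrac14|g_{k-1}|^2,\qquad \langle g_{k-1},\Delta x_k\rangle\ge\phi_k-\phi_{k-1}-\langle\Delta g_k,\Delta x_k\rangle.$$
Since $\frac14|g_{k-1}|^2-\varepsilon|g_{k-1}||\Delta y_k|\ge-\varepsilon^2|\Delta y_k|^2$, we obtain
$$\langle g_{k-1},\tilde x_k\rangle\ge(1-\kappa_k)\phi_k+\kappa_k\phi_{k-1}-2\langle\Delta g_k,\Delta x_k\rangle-\varepsilon^2|\Delta y_k|^2.\tag{14}$$
Finally, $\langle v_k,y_k\rangle=\psi^*(v_k)+\psi_k$, where $\psi^*\ge0$, and
$$0\le\langle v_k,\Delta y_k\rangle-(\psi_k-\psi_{k-1})\le\langle\Delta v_k,\Delta y_k\rangle.$$
Therefore
$$\langle v_k,\tilde y_k\rangle\ge\psi^*(v_k)+(1+\kappa_k)\psi_k-\kappa_k\psi_{k-1}-\langle\Delta v_k,\Delta y_k\rangle.\tag{15}$$

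Insert (13)–(15) into (12) and sum over $2\le k\le n$. For $2\le k<n$, the coefficients of $\phi_k$ and $\psi_k$ are $1\pm(\kappa_{k+1}-\kappa_k)$. *These are nonnegative because the jumps are at most $1$.* The coefficients at $k=n$ are $1\mp\kappa_n\ge0$, and the terms with index $1$ are $O(R^2)$. Hence
$$\tfrac12|z_n|^2+\sum_{k\le n}\big(\tfrac12|\Delta z_k|^2+\kappa_kq_k\big)\le CR^2+2\varepsilon E+2\mathcal D.\tag{16}$$

*Step 4: equipartition.* Since $\sum_kq'_k=0$, we may subtract the midpoint of the range of the schedule from $\kappa_k$ in $\sum_k\kappa_kq'_k$. Thus
$$\sum_k\kappa_kq_k\ge-\tfrac\ell2\|q'\|_1-\|q''\|_1\ge-\Big(\frac\ell\pi+2\eta\Big)E-C_\eta\|\zeta\|_2^2.$$
Let $n\to\infty$ in (16) and use (11). For a constant $C'$ depending only on $a$ and $\eta$,
$$\Big(\frac12-\frac\ell\pi-2\eta\Big)E\le C'(\varepsilon E+R^2/\varepsilon).$$
Since $\ell<\pi/2$, we can choose $\eta$ so that the coefficient on the left is positive. Then choose $\varepsilon$ so that $C'\varepsilon$ is at most half of it. This fixes $s_0$.

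As $E$ is finite, we conclude that $E\le CR^2$, with $C$ now depending on $a$ and $\ell$. By (11) and (16), also $\mathcal D+\sup_n|z_n|^2\le CR^2$. Letting $\mu\to0$ and then $N\to\infty$ proves (4) for the original run, together with
$$\sum_{k\ge2}\langle\Delta v_k,\Delta y_k\rangle\le CR^2.\tag{17}$$

*Step 5: convergence.* The iterates are bounded and $\Delta z_k\to0$. By (10) and closedness of the graph of $\partial\psi$, every cluster point is a saddle point. Fix one such point. Every tail of the schedule satisfies the hypotheses, so we may apply (4) with this saddle point, starting from an iterate arbitrarily close to it. The whole sequence therefore converges to it. ∎

**Proof of Theorem 2.** Smoothness, the inequality $\phi_{k-1}\le\langle g_{k-1},x_{k-1}\rangle$, and (10) give
$$\phi(\tilde x_k)\le\langle g_{k-1},\tilde x_k\rangle+C|\Delta z_k|^2.$$
Use this in place of (14) when summing (12). By (4), (13), (15), and (17), and since the term $k=1$ is $O(R^2)$,
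$$\sum_{k=1}^N\big(\phi(\tilde x_k)+\psi^*(v_k)\big)\le CR^2.$$
Return to the original variables and put $v^k=K\tilde x^k-(y^k-y^{k-1})/\sigma$. The $k$th summand equals
$$f(\tilde x^k)+h(v^k)-\mathcal F(x^\star)+\langle y^\star,K\tilde x^k-v^k\rangle.$$
Let $\bar v^N$ be the average of $v^1,\dots,v^N$. Jensen's inequality, the Lipschitz property of $h$, and $|y^\star|\le L_h$ yield
$$\mathcal F(\bar x^N)-\mathcal F(x^\star)\le CR^2/N+2L_h|K\bar x^N-\bar v^N|.$$
By (4), $|K\bar x^N-\bar v^N|=|y^N-y^0|/(\sigma N)\le CR/(\sqrt\sigma N)$. ∎

### A.3 Counterexamples

By rescaling, we may assume $\sigma=\tau=1$. Let $f=0$ and $\psi=h^*$, and put
$$w_k=x_k+\kappa_{k+1}K^Ty_k,\qquad \rho_k=1+\kappa_k-\kappa_{k+1}.$$
Then (2) is equivalent to
$$w_k=w_{k-1}-\rho_kK^Ty_k,\qquad v_k:=K(w_{k-1}-K^Ty_{k-1})-\Delta y_k\in\partial\psi(y_k).\tag{18}$$

**Proof of Theorem 3.** Take $K=\sin\theta$ with $\theta=\pi/(2n)$ and $n$ large. First let $\psi=0$. Let $U_\theta$ be the rotation by $\theta$, and let $S=\begin{bmatrix}0&1\\0&0\end{bmatrix}$. In the coordinates $\xi_k=(w_k,\,y_k\cos\theta)$, equation (18) reads
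$$\xi_k=\cos\theta\,\big(I+(\kappa_{k+1}-\kappa_k)\tan\theta\;S\big)U_\theta\,\xi_{k-1}.$$

Fix $m=\lceil\ell/\delta\rceil$, and use a schedule of period $2n$ starting at the left endpoint of $\mathcal I$. Its increment $\kappa_{k+1}-\kappa_k$ is $\ell/m$ for $n-m<k\le n$, is $-\ell/m$ for $2n-m<k\le2n$, and is zero in the rest of the period.

Moving a shear past at most $m$ rotations changes the product by $O(\theta^2)$. The two half-periods therefore act by $\cos^n\theta\,(I\pm\ell\theta S+O(\theta^2))U_{\pi/2}$. Since $U_{\pi/2}SU_{\pi/2}^{-1}=-S^T$ and $\cos^{2n}\theta=1-\pi\theta/2+O(\theta^2)$, a full period acts by
$$-I+\theta\Big(\frac\pi2I+\ell(S+S^T)\Big)+O(\theta^2).$$
The matrix $S+S^T$ has the simple eigenvalues $\pm1$. Hence the period map has a real eigenvalue $-1-(\ell-\pi/2)\theta+O(\theta^2)$, which is below $-1$ for large $n$. This proves part 1.

For part 2, the iteration is unchanged as long as $|y_k|\le1$. Holding $\kappa$ at the left endpoint for $2n$ steps multiplies $\xi$ by $-\cos^{2n}\theta$. Start on the unstable eigenline with $|\xi_0|=r_0$. In each block of $2n$ steps, use the expanding schedule if the block begins with $|\xi|\le r_0$, and the constant schedule otherwise.

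At the ends of the blocks, $\xi$ alternates in sign, and its norm stays between two fixed positive multiples of $r_0$. For small $r_0$, the bound $|y_k|\le1$ holds throughout. The iterates are thus bounded and do not converge. ∎

**Proof of Theorem 4.** Let $\delta\in(1,2]$ be the size of the jump, and let $\varepsilon=\min(1,\sqrt{s_0})$. Index time so that $\rho_k=1+(-1)^k\delta$. We prescribe a trajectory and then construct $\psi$ to fit it.

*Step 1: a spiral.* Work in $\mathbb C\cong\mathbb R^2$ with $K=\sqrt s\,I$, where $s$ is small. The relation $v_k=2sy_k$ holds if
$$\sqrt s\,w_{k-1}=(1+2s)y_k-(1-s)y_{k-1}.$$
The first equation of (18) then becomes
$$(1+2s)y_{k+1}+(1-s)y_{k-1}=\big(2-(-1)^ks\delta\big)y_k.$$
One solution is
$$y_k=\Big(1+\frac{(-1)^ks\delta}2\Big)^{1/2}r^ke^{\mathrm ik\theta},\qquad r^2=\frac{1-s}{1+2s},\qquad \cos^2\theta=\frac{1-s^2\delta^2/4}{(1+2s)(1-s)},$$
with $r>0$ and $0<\theta<\pi/2$. As $s\to0$, we have $\theta\sim\sqrt s$ and $1-r\sim3s/2$. Moreover, $y_k$ and $w_k$ are bounded uniformly in $s$ and $k\ge0$.

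For $n\ge1$, considering separately $n\theta\le\pi/2$ and $n\theta>\pi/2$ gives
$$|1-r^ne^{\mathrm in\theta}|\ge\min\{\sin\theta,\ 1-r^{\pi/(2\theta)}\}\sim\sqrt s.$$
Set $y_\infty=0$. For small $s$, it follows that $|y_j-y_k|\ge\frac12\sqrt s\,r^j$ whenever $0\le j<k\le\infty$. Thus there is an absolute constant $c_0>0$ such that
$$s|y_j-y_k|^2\ge c_0/j^2\qquad\text{if }1\le sj\le2\text{ and }j<k\le\infty.\tag{19}$$

Take $J$ such spirals in orthogonal planes, with parameters $s_i=2^{-i}$ for $i_0\le i<i_0+J$. Here $i_0$ is fixed and large enough that (19) holds and $s_i\le\varepsilon^2$. Let $\mathcal T$ be the set of integers from $n_0=2^{i_0}$ to $n_1=2^{i_0+J}$. Every $j\in\mathcal T$ satisfies $1\le s_ij\le2$ for some $i$.

*Step 2: two more coordinates.* On these let $K=\varepsilon I$, and prescribe
$$y_k=\Big(-\frac\alpha k,\ \frac\gamma{k|\rho_k|}\Big),\qquad \alpha=\gamma J^{-1/4},$$
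where $\gamma>0$ will be chosen small. *Because $\delta>1$, we have $\rho_k/|\rho_k|=(-1)^k$.* Hence, for any $W$, the first equation of (18) has a solution with
$$w_k=(\varepsilon\alpha\log k,\ W)+O(\gamma/k),\qquad v_k=(\varepsilon^2\alpha\log k,\ \varepsilon W)+O(\gamma/k).$$
The implied constants depend only on $\delta$. Choose $W=3\varepsilon\alpha^2(1+\log n_1)/\gamma$, which is $O(\sqrt J)$.

*Step 3: interpolation.* From now on, $y_k,w_k,v_k$ denote the full vectors in $\mathbb R^{2J+2}$. For $y$ with spiral components $y^{(i)}$ and last two coordinates $(-t,u)$, where $t\ge0$, define the convex function
$$\Psi(y)=\sum_is_i|y^{(i)}|^2+\varepsilon^2\alpha\big(t\log(t/\alpha)-t\big)+\varepsilon Wu.$$
Then $\Psi(0)=0$. Since $|\rho_k|\le3$, the choice of $W$ gives $\Psi(y_k)\ge0$ for $k\in\mathcal T$.

The error $v_k-\nabla\Psi(y_k)$ lies in the last two coordinates and has size $O(\gamma/k)$. Those coordinates of $y_j$ have size $O(\gamma/j)$. By (19), for distinct $k\in\mathcal T$ and $j\in\mathcal T\cup\{\infty\}$,
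$$\Psi(y_j)-\Psi(y_k)-\langle v_k,y_j-y_k\rangle\ge\frac{c_0-C\gamma^2}{\min(j,k)^2}.$$
Fix $\gamma$, independently of $J$, so that the right side is nonnegative. Define
$$\psi(y)=\max\Big\{0,\ \max_{k\in\mathcal T}\big[\Psi(y_k)+\langle v_k,y-y_k\rangle\big]\Big\},\qquad h=\psi^*.$$
Then $\psi(y_k)=\Psi(y_k)$ and $v_k\in\partial\psi(y_k)$ for $k\in\mathcal T$. By (18), the prescribed sequence is a run of (2) on $\mathcal T$. Also $\psi(0)=0=\min\psi$, so the origin is a saddle point.

Start the run at time $n_0$ or $n_0+1$, according to the phase of the given schedule. Its initial distance from the origin is $O(\sqrt J)$. At time $n_1$, the distance is at least $\varepsilon\alpha\log n_1-O(1)$, which is of order $J^{3/4}$. For large $J$, the ratio is therefore at least $c\,p^{1/4}$, where $p=2J+2$. ∎
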